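# Which non-universal kernels learn? Exact consistency conditions for support vector machines with missing frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when regularized kernel classifiers are universally consistent although their hypothesis space is not dense. For periodic kernels with a radially decreasing spectrum and finitely many missing frequencies, we give an explicit necessary and sufficient condition throughout the range of sublinear degrees of freedom. Rapidly decaying spectra can be tuned to learn every task with the hinge loss, but not with the square loss. Polynomially decaying spectra fail for every convex loss. Band-limited kernels can learn every task only in dimension one, and we find all regularization sequences for which they do. For arbitrary kernels we give an exact criterion for the square loss, and we show that universality is necessary below $n/\log n$ degrees of freedom. This order is optimal.

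MSC Classification: 68T10, 62G20
Key Words: Support vector machines, Universal consistency, Universal kernels, Random sampling

## I Introduction

Let $X$ be a Polish space, $Y:=\{-1,1\}$, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $X\times Y$. We write $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$, and $\mathcal R_P$ for the infimum of this risk. We study the classifier

$$f_T:=\arg\min_{f\in H}\ \lambda_n\|f\|_H^2+\frac1n\sum_{i=1}^n\varphi(y_if(x_i)).\tag{1}$$

Here $H$ is the reproducing kernel Hilbert space of a bounded continuous kernel $k$, the loss $\varphi$ is convex, and $(\lambda_n)$ is a positive null sequence. The classifier is *consistent* for $P$ if $\mathcal R_P(f_T)\to\mathcal R_P$ in probability, and *universally consistent* if this holds for all $P$. We add the word *strongly* for almost sure convergence.

Steinwart [1] proved universal consistency when the loss is admissible, the kernel is universal and $\lambda_n$ decreases slowly enough. He also showed that admissibility cannot be dropped. Our subject is the hypothesis on the kernel.

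A non-universal kernel has an *annihilator*, that is, a signed measure $\nu$ with $|\nu|(X)=1$ and $\int f\,d\nu=0$ for all $f\in H$. Draw $x$ from $|\nu|$ and label it by the sign of $\nu$. The Bayes risk is zero, but by Jensen's inequality the population version of (1) returns $f=0$ for every regularization parameter. One might expect the classifier to fail as well. The following examples show that the answer depends on the smoothness of $k$, the loss and the dimension. We put $\ell_n:=\log(1/\lambda_n)$ and write $u_n\ll v_n$ if $u_n/v_n\to0$.

**Example I.1** On the $d$-dimensional torus let $k(x,x'):=\sum_{j\notin E}e^{-|j|^2}e^{i\langle j,x-x'\rangle}$. This is the periodic Gaussian kernel with a finite, symmetric, nonempty set $E\subset\mathbb Z^d$ of frequencies deleted. With the hinge or the logistic loss, (1) is universally consistent if and only if

$$(n/\log n)^{2/d}\ll\ell_n\ll n^{2/d}.$$

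Thus $\lambda_n$ must not decrease slowly. With the squared hinge, the square or the exponential loss, no sequence $(\lambda_n)$ gives universal consistency.

**Example I.2** Replace $e^{-|j|^2}$ by the Sobolev weights $(1+|j|^2)^{-s}$, $s>d/2$. The complete kernel is universally consistent whenever $\lambda_n\gg n^{-2s/d}$. After deleting $E$, none of these sequences works, whatever the loss.

**Example I.3** The kernel $\sin(x-x')/(x-x')$ on $\mathbb R$ lacks all frequencies outside $[-1,1]$. For each of the losses above, (1) is universally consistent if and only if

$$\liminf \ell_n/n>0\qquad\text{and}\qquad \ell_n\ll n\log n.$$

For its tensor powers on $\mathbb R^d$, $d\ge2$, no sequence works.

Our main result, Theorem III.3, treats every radially decreasing spectrum. Suppose that the degrees of freedom are $o(n)$ and that the loss is Lipschitz. In terms of the eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ of the kernel, the deleted frequencies do no harm exactly when

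$$\frac1n\max_{m\ge1}\ m\log\min\{n,\sigma_m/\lambda_n\}\to\infty.$$

Universal kernels were introduced in [2] and characterized in [3], [4], [5]. The closest earlier work is that of Steinwart, Hush and Scovel [6] (cf. also [7, Ch. 5]), who give necessary and sufficient conditions for a function class to approximate the minimal risk of a loss. Consistency theorems from [1], [8] to the recent [9] rest on this approximation property. It fails for all the incomplete kernels above, so those theorems do not decide our examples. Zhang [8] obtains consistency under milder conditions on $\lambda_n$ than [1], but for dense spaces only.

Let us describe the mechanism. If $\operatorname{sign}f_T$ is mostly correct and $\int f_T\,d\nu=0$, then $f_T$ has to take large values of the wrong sign on a small set. Such spikes are cheap in (1) only where the sample has gaps. Gaps of volume $1/m$ fill a fraction of about $e^{-n/m}$ of the space and disappear when $n/m$ exceeds $\log n$. Spikes placed in them incur a penalty of about $e^{n/m}\lambda_n/\sigma_m$. This suggests the condition above. We prove sufficiency by constructing the spikes. For necessity we prove sampling inequalities that exclude them at all scales at once.

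Several tools are borrowed. Clipping is used as in [10], [7], and degrees of freedom as in [11]. The order $n/\log n$ is known as a stability threshold for least squares [12]. Our change of density is a regularized form of that of Lewis [13], applied along the lines of [14], [15]. Lemma IV.3 combines the method of Kovrijkine [16] with Yomdin's argument for discrete Remez inequalities [17].

Section II fixes the notation, Section III states the results and Section IV contains the proofs. The appendix records the quoted inequalities.

## II Preliminaries

A *loss* is a convex function $\varphi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\varphi_1:=-\varphi'(0)>0$. These are exactly the admissible convex margin losses [18]. We write $\mathcal R_{\varphi,P}(f):=\mathbb E_P\varphi(yf(x))$, denote its infimum over measurable $f$ by $\mathcal R_{\varphi,P}$, and denote its empirical version by $\mathcal R_{\varphi,T}(f)$. By [1], [18], the convergence $\mathcal R_{\varphi,P}(f_n)\to\mathcal R_{\varphi,P}$ implies $\mathcal R_P(f_n)\to\mathcal R_P$.

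Let $[z]_t:=\max\{-t,\min\{z,t\}\}$ and $t_0:=\varphi(0)/\varphi_1$. By convexity and nonnegativity,

$$\varphi(z)\ge\varphi(0)-\varphi_1[z]_{t_0}+\varphi_1(-z-t_0)_+.\tag{2}$$

Moreover, for every $\varepsilon>0$ there is a $t$ with $\varphi([z]_t)\le\varphi(z)+\varepsilon$ for all $z$.

Let $\mathcal V_T$ be the minimal value in (1). Comparison with $f=0$ shows that $f_T$ lies in $B_n:=\{f\in H:\lambda_n\|f\|_H^2\le\varphi(0)\}$, that $\mathcal R_{\varphi,T}(f_T)\le\varphi(0)$, and hence that

$$\tau_T:=\frac1n\sum_i(-y_if_T(x_i)-t_0)_+\le\frac1n\sum_i(-y_if_T(x_i))_+\le t_0.\tag{3}$$

Put $\Phi(x):=k(x,\cdot)$ and $K:=\sup_x\|\Phi(x)\|_H$. For a finite measure $\mu$ let $S_\mu:=\int\Phi\otimes\Phi\,d\mu$. The *degrees of freedom* are

$$\operatorname{df}(\mu,\lambda):=\operatorname{tr}S_\mu(S_\mu+\lambda)^{-1}.$$

They are increasing and concave in $\mu$, and adding a point mass raises them by at most $1$. Computing the trace in a basis adapted to a subspace $V\subset H$ gives

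$$\operatorname{df}(\mu,\lambda)\le\dim V+\lambda^{-1}\int\operatorname{dist}(\Phi(x),V)^2\,d\mu(x).\tag{4}$$

**Definition II.1** A probability measure $\mu$ on $X$ is *tame* if for every $\varepsilon>0$ there is a Borel set $X'$ with $\mu(X')\ge1-\varepsilon$ and $\operatorname{df}(\mu|_{X'},\lambda_n)=o(n)$. We also use this notion *along* an infinite set $I\subset\mathbb N$.

We call $k$ *universal* if it has no annihilator. By the Hahn–Banach theorem this means that $H$ is dense in every $L_1(\mu)$. For compact $X$ it is the notion of [1].

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The symbol $o_P(1)$ denotes a term tending to $0$ in probability, and $\operatorname{sinc}x:=\sin x/x$.

## III Results

### III.A Arbitrary kernels

The first theorem replaces approximation under $P$ by approximation on the sample. For the square loss this is also necessary.

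**Theorem III.1** *Let $\mu$ be tame.*

*(a) Let $P$ have marginal $\mu$. If $(\mathcal V_T-\mathcal R_{\varphi,P})_+\to0$ in probability (almost surely), then (1) is consistent (strongly consistent) for $P$.*

*(b) Let $\varphi(z)=(1-z)^2$. Then (1) is consistent for all $P$ with marginal $\mu$ if and only if, for every bounded measurable $g$,*

$$\mathcal A_n(g):=\min_{f\in H}\ \lambda_n\|f\|_H^2+\frac1n\sum_i(f(x_i)-g(x_i))^2\to0\quad\text{in probability.}$$

The second theorem shows that a non-universal kernel can learn only with nearly linear degrees of freedom.

**Theorem III.2** *If $k$ has an annihilator $\nu$ with*

$$\liminf_{n\to\infty}\ \frac{\log n}{n}\operatorname{df}(|\nu|,\lambda_n)=0,$$

*then (1) is not universally consistent for any loss.*

In Example I.1 the degrees of freedom are at most of order $\ell_n^{d/2}$. Hence $n/\log n$ cannot be replaced by any sequence of larger order.

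### III.B Periodic kernels

Let $X=(\mathbb R/2\pi\mathbb Z)^d$, and let $E=-E\subset\mathbb Z^d$ be finite and nonempty. Let $a$ be a positive non-increasing function such that $a_j:=a(|j|)$ is summable over $\mathbb Z^d$. Consider

$$k(x,x'):=\sum_{j\notin E}a_je^{i\langle j,x-x'\rangle}.\tag{5}$$

Let $\sigma_1\ge\sigma_2\ge\dots$ enumerate $(a_j)_{j\notin E}$, and put

$$\operatorname{df}(\lambda):=\sum_m\frac{\sigma_m}{\sigma_m+\lambda},\qquad \Gamma_n:=\max_{m\ge1}\ m\log\min\{n,\sigma_m/\lambda_n\}.$$

By concavity and translation invariance, $\operatorname{df}(\lambda)$ is the maximum of $\operatorname{df}(\mu,\lambda)$ over all probability measures $\mu$.

**Theorem III.3** *Let $k$ be given by (5), and assume $\operatorname{df}(\lambda_n)=o(n)$.*

*(a) If $\varphi$ is Lipschitz, then (1) is universally consistent if and only if $\Gamma_n/n\to\infty$. This condition is necessary for every loss.*

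*(b) If $\varphi(-z)\ge cz^p$ for some $p>1$, $c>0$ and all $z\ge0$, then (1) is not universally consistent.*

**Corollary III.4** *Let $k$ be given by (5).*

*(a) If $\inf_m\sigma_{2m}/\sigma_m>0$, then no loss and no sequence with $\operatorname{df}(\lambda_n)=o(n)$ make (1) universally consistent.*

*(b) If $\sigma_{2m}/\sigma_m\to0$, then there is a sequence $(\lambda_n)$ that makes (1) universally consistent for all Lipschitz losses.*

*(c) If $a_j=e^{-|j|^2}$, then $\operatorname{df}(\lambda_n)=o(n)$ is itself necessary for universal consistency, and the statements of Example I.1 hold.*

Outside the Gaussian case we make no claim about sequences with $\operatorname{df}(\lambda_n)\ne o(n)$.

### III.C Band-limited kernels

Let $X=\mathbb R^d$ and $k(x,x'):=\int e^{i\langle\omega,x-x'\rangle}d\Sigma(\omega)$. Assume that the finite symmetric measure $\Sigma$ has compact support and dominates a positive multiple of Lebesgue measure on some cube.

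**Theorem III.5** *For such a kernel and any loss, (1) is universally consistent if and only if*

$$d=1,\qquad\liminf\ell_n/n>0,\qquad\ell_n=o(n\log n).$$

*In this case it is strongly universally consistent.*

## IV Proofs

Throughout, $(\epsilon_i)$ are independent random signs.

**Lemma IV.1** *Let the marginal $\mu$ of $P$ be tame along $I$. Let $G:X\times Y\times[-t,t]\to\mathbb R$ be bounded, measurable and uniformly Lipschitz in its last variable. Then almost surely, along $I$,*

$$\sup_{f\in B_n}\Big|\frac1n\sum_iG(x_i,y_i,[f(x_i)]_t)-\mathbb E_PG(x,y,[f(x)]_t)\Big|\to0.$$

**Proof:** By McDiarmid's inequality and the Borel–Cantelli lemma it suffices to treat the expectation. By symmetrization and contraction we only need

$$\mathbb E\sup_{f\in B_n}\Big|\frac1n\sum_i\epsilon_i[f(x_i)]_t\Big|\to0.$$

Fix $\varepsilon\in(0,1)$ and choose $X'$ as in Definition II.1. The points outside $X'$ contribute at most $t\varepsilon$. Let $V$ be spanned by the eigenvectors of $\frac1n\sum_{x_i\in X'}\Phi(x_i)\otimes\Phi(x_i)$ with eigenvalues above $\varepsilon^2\lambda_n$. Concavity gives $\mathbb E\dim V\le2\varepsilon^{-2}\operatorname{df}(\mu|_{X'},\lambda_n)=o(n)$. Replacing $f\in B_n$ by its projection onto $V$ changes the contribution of the points in $X'$ by at most $\varepsilon\sqrt{\varphi(0)}$.

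Finally, $[z]_t=\int_{-t}^t\mathbf 1_{\{z>s\}}ds-t$, and the sets $\{v>s\}$ with $v\in V$, $s\in\mathbb R$ have VC-dimension at most $\dim V+1$. Given the sample, the expected supremum over $V$ is therefore at most $Ct\sqrt{(\dim V+1)/n}$. ■

**Proof of Theorem III.1:** (a) Choose $t$ with $\varphi([z]_t)\le\varphi(z)+\varepsilon$. By Lemma IV.1, almost surely $\mathcal R_{\varphi,P}([f_T]_t)\le\mathcal V_T+\varepsilon+o(1)$. Clipping preserves signs and $\varepsilon$ is arbitrary, so the assertion follows.

(b) Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product and $\theta(x):=2P(1|x)-1$. We have $\sqrt{\mathcal V_T}\le\sqrt{\mathcal A_n(\theta)}+\|y-\theta\|_n$ and $\|y-\theta\|_n^2\to\mathcal R_{\varphi,P}$. Thus (a) gives sufficiency.

For necessity let $\mathbf K$ be the Gram matrix and $U:=\mathbf K(\mathbf K+n\lambda_n)^{-1}$. Then $f_T=Uy$ on the sample, and $\mathcal A_n(g)=\langle g,g-Ug\rangle_n$. Tameness gives $\mathbb E\|U(y-\theta)\|_n^2\le\mathbb E\operatorname{tr}U/n\to0$. Consistency gives $\int(\theta[f_T]_t)_-d\mu\to0$ in probability for every $t$. Lemma IV.1 transfers this to the sample. Since $\|f_T\|_n\le1$, removing the clipping costs at most $1/t$. Hence

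$$\frac1n\sum_i\big(\theta(x_i)(U\theta)_i\big)_-=o_P(1).$$

By scaling, this holds for every bounded $\theta$.

Let $g,g'$ be bounded with $gg'=0$. Take $\theta=g\pm\varepsilon g'$ and sum over the points where $g'\ne0$. This yields $\pm\langle g',Ug\rangle_n\ge-\varepsilon\|g'\|_\infty^2-o_P(1)$, so $\langle g',Ug\rangle_n=o_P(1)$. For $f\in H$ and a Borel set $Z$ we obtain

$$\mathcal A_n(\mathbf 1_Zf)+\mathcal A_n(\mathbf 1_{X\setminus Z}f)=\mathcal A_n(f)+o_P(1)\le\lambda_n\|f\|_H^2+o_P(1).$$

Now $\sqrt{\mathcal A_n}$ is a seminorm bounded by $\|\cdot\|_n$. So the functions $g$ with $\mathcal A_n(g)=o_P(1)$ form a closed subspace of $L_2(\mu)$, and it contains all $\mathbf 1_Zf$. Consistency for the two constant labelings forces $k(x,x)>0$ almost everywhere. Since $H$ is separable, a function orthogonal to all $\mathbf 1_Zf$ therefore vanishes almost everywhere. ■

The next lemma says that consistency requires spikes which the sample does not see. We call $P$ *noisy* if $1/4\le P(1|x)\le3/4$ everywhere.

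**Lemma IV.2** *Let $\nu$ be an annihilator, and let $\mu\ge|\nu|/3$ be tame along $I$. Suppose that there is a $C_0\ge1$ with the following property: for every noisy $P$ with marginal $\mu$ and every $\delta>0$ there is a $t$ such that*

$$\int(|f_T|-t)_+\,d|\nu|\le C_0\tau_T+\delta\tag{6}$$

*with probability at least $1/2$ for all large $n\in I$. Then (1) is not universally consistent.*

**Proof:** If all elements of $H$ vanish $|\nu|$-almost everywhere, the classifier fails for a constant labeling of $|\nu|$. Otherwise choose $g\in H$ with $\|g\|_\infty\le1/2$ and $\int g^2d|\nu|>0$. Let $s:=d\nu/d|\nu|$ and $\kappa:=1/(6C_0)$. Define a noisy $P$ with marginal $\mu$ by

$$\theta:=2P(1|\cdot)-1=\frac\kappa2(1+sg)\frac{d\nu}{d\mu}.$$

Then $\theta\mu$ has the sign of $\nu$, and $\frac\kappa4|\nu|\le|\theta|\mu\le\kappa|\nu|$. Moreover, $\int\theta g\,d\mu=\frac\kappa2\int g^2d|\nu|>0$. Hence a small multiple of $g$ has $\varphi$-risk $\varphi(0)-\varphi_1\gamma$ for some $\gamma>0$. As $\lambda_n\to0$, we get $\mathcal R_{\varphi,T}(f_T)\le\varphi(0)-\varphi_1\gamma+o_P(1)$. By (2) and Lemma IV.1,

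$$\gamma+\tau_T\le\int\theta[f_T]_{t_0}d\mu+o_P(1)\le\kappa\int(sf_T)_+d|\nu|+o_P(1).$$

Since $\int f_Td\nu=0$, for every $t$ we have

$$\int(sf_T)_+d|\nu|=\int(sf_T)_-d|\nu|\le\int(|f_T|-t)_+d|\nu|+t\,|\nu|(sf_T<0).$$

The excess risk is at least $\frac\kappa4|\nu|(sf_T<0)$. Under consistency the last term is therefore $o_P(1)$. Using (6) with $\delta=\gamma$, we find $\gamma\le\kappa\gamma+o_P(1)$ on events of probability at least $1/2$. This is impossible. ■

**Proof of Theorem III.2:** *Step 1: a change of density.* Fix $\lambda>0$ and put $D:=\max\{1,\operatorname{df}(|\nu|,\lambda)\}$. For a function $\rho\ge1$ let $M_\rho:=S_{|\nu|/\rho}+\lambda$. The map

$$\rho\mapsto\max\big\{1,\ \langle\Phi(\cdot),M_\rho^{-1}\Phi(\cdot)\rangle^{1/2}D^{-1/2}\big\}$$

is increasing, and its values are bounded by $\max\{1,K/\sqrt\lambda\}$. Its iterates starting from $1$ thus increase to a fixed point $\rho$. With $M:=M_\rho$ we have

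$$\langle\Phi,M^{-1}\Phi\rangle\le D\rho^2,\qquad\int\rho^{-1}\langle\Phi,M^{-1}\Phi\rangle\,d|\nu|=\operatorname{df}(|\nu|/\rho,\lambda)\le D.\tag{7}$$

The first inequality is an equality where $\rho>1$. Hence $\int\rho\,d|\nu|\le2$.

Choose $I=\{n_1<n_2<\dots\}$ such that the quantities $D_j,\rho_j$ belonging to $\lambda_{n_j}$ satisfy $2^jD_j\log n_j/n_j\to0$. Let $\mu$ be the probability measure proportional to $(1+\sum_{j\ge1}2^{-j}\rho_j)|\nu|$. It is tame along $I$, as one sees by restricting it to sets where its density is bounded. The function $\omega:=d|\nu|/d\mu$ satisfies $\omega\le3\min\{1,2^j/\rho_j\}$.

*Step 2: a Rademacher bound.* Let $n=n_j$, drop the index $j$ from $D$ and $\rho$, and put $v:=3\cdot2^jD/n$. Thus $v\log n\to0$. Define $\|f\|_*:=\|f\|_{L_1(|\nu|)}+\sqrt{\lambda_n}\|f\|_H$ and $Z:=\frac1n\sum_i\epsilon_i\omega(x_i)\Phi(x_i)$. We claim that

$$\mathbb E\sup_{\|f\|_*\le1}|\langle f,Z\rangle|\to0.\tag{8}$$

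With $G(x):=\langle\Phi(x),M^{-1}Z\rangle/\rho(x)$ we have

$$\langle f,Z\rangle=\langle Mf,M^{-1}Z\rangle=\int fG\,d|\nu|+\lambda_n\langle f,M^{-1}Z\rangle.$$

For $\|f\|_*\le1$ the last term is at most $\|M^{-1/2}Z\|_H$ in modulus, and (7) gives $\mathbb E\|M^{-1/2}Z\|_H^2\le v$.

For fixed $x$, the variable $G(x)$ is a sum of $n$ independent symmetric terms. By (7) each is bounded by $v$, and the total variance is at most

$$\frac{v}{D\rho(x)^2}\big\langle M^{-1}\Phi(x),(M-\lambda_n)M^{-1}\Phi(x)\big\rangle\le v.$$

Bernstein's inequality gives $\Pr(|G(x)|>\varepsilon)\le2e^{-\varepsilon^2/(3v)}\le n^{-3}$ for fixed $\varepsilon\le1$ and large $j$. Furthermore, $b:=\sup|f|/\rho$ satisfies $b^2\le D\langle f,Mf\rangle\le D(b+1)$, so $b\le2D$. Since eventually $D\le n$ and $|G|\le n$, we get

$$\int|fG|\,d|\nu|\le\varepsilon+2n^2\int\rho\,\mathbf 1_{\{|G|>\varepsilon\}}d|\nu|.$$

The right side does not depend on $f$ and has expectation at most $\varepsilon+4/n$. This proves (8).

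*Step 3: conclusion.* Let $P$ be noisy with marginal $\mu$. Symmetrization, contraction and (8) give, for fixed $r$ and $t\ge0$ and uniformly in $\|f\|_*\le r$,

$$\frac14\int(|f|-t)_+d|\nu|\le\mathbb E_P\,\omega(x)(-yf(x)-t)_+\le\frac3n\sum_i(-y_if(x_i)-t)_++o_P(1).$$

Take $t=0$ and apply this to $f_T/\|f_T\|_*$ when $f_T\ne0$. By (3), $\|f_T\|_*$ is bounded by a constant with probability tending to one. Taking $t=t_0$ now gives (6) with $C_0=12$. ■

For the remaining theorems we need a local sampling inequality. Let $\zeta(x):=c_d(1+|x|)^{-d-1}$ have integral one over $\mathbb R^d$, and put $\zeta_W(x):=W^d\zeta(Wx)$.

**Lemma IV.3** *There are an integer $A$ and constants $\Lambda\ge1$, $h_0>0$, depending only on $d$, with the following property. Let $v:\mathbb R^d\to\mathbb R$ be bounded and continuous with spectrum in $[-W,W]^d$. Let $N\in\mathbb N$, and let $Q$ be a cube made of $(AN)^d$ cubic cells of side $h\le h_0/W$. If at least half of the cells contain a point where $|v|\le b$, then*

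$$|v(x)|\le\Lambda^Nb+4^{-N}(\zeta_W*|v|)(x),\qquad x\in Q.$$

**Proof:** First let $q$ be a polynomial of degree at most $N$ with $|q|<b'$ somewhere in each of half of the cells. Each of these cells lies in $\{|q|<b'\}$ or meets the zero set of $q^2-b'^2$. By (A1), the cells meeting this zero set have total volume at most $C|Q|/A$, where $C$ depends only on $d$. For $A\ge4C$ the set $\{|q|<b'\}$ thus fills at least a quarter of $Q$. Then (A2) gives $\sup_Q|q|\le\Lambda^Nb'$ with $\Lambda:=16d$.

Next write $v=W^d\chi(W\cdot)*v$, where $\hat\chi$ is smooth, compactly supported and equal to $1$ on $[-1,1]^d$. Integrating by parts $d+1$ times shows $|\partial^\alpha\chi|\le C_1^{|\alpha|}\zeta$ for $|\alpha|\ge1$. Hence $|\partial^\alpha v|\le(C_1W)^{|\alpha|}\zeta_W*|v|$.

Let $q$ be the Taylor polynomial of the entire function $v$ of degree $N$ at $x$. Choose $h_0$ with $edC_1Ah_0=1/(4\Lambda)$. On $Q$ we obtain

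$$|v-q|\le\sum_{i>N}\frac{(dC_1ANh_0)^i}{i!}(\zeta_W*|v|)(x)\le(4\Lambda)^{-N}(\zeta_W*|v|)(x).$$

Since $v(x)=q(x)$, the first part gives the assertion. ■

Now let $k$ be given by (5). Integrals, $L_p$-norms and the measure $|\cdot|$ of a set refer to the uniform distribution on the torus. The space $H$ consists of the real functions with $\hat f|_E=0$ and $\|f\|_H^2=\sum_j|\hat f(j)|^2/a_j<\infty$.

**Proof of Theorem III.3, sufficiency:** Let $P$ have marginal $\mu$. Write $\Gamma_n=ms$, where $m$ attains the maximum and $s:=\log\min\{n,\sigma_m/\lambda_n\}$. We have $m\le2\operatorname{df}(\lambda_n)=o(n)$, $s\le\log n$ and $ms/n\to\infty$. So both $m$ and $s$ tend to infinity.

By monotonicity there is an integer $W\ge cm^{1/d}$ with $a_j\ge e^s\lambda_n$ for $|j|_\infty\le W$. Choose $r=r_n$ with $Wr\to\infty$ and $nr^d=o(s)$. Let $\psi$ be the product Fejér kernel of degree $W$. It is nonnegative, has integral one, and satisfies $\varepsilon_n:=\int_{|x|>r}\psi\to0$.

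Fix a nonempty open set $U$, and let $B(z,r)$ denote the closed ball. The functions

$$\alpha(z):=\mu(B(z,r)),\qquad\beta(z):=\int_{X\setminus B(z,r)}\psi(x-z)\,d\mu(x)$$

have integrals at most $Cr^d$ and $\varepsilon_n$. By Markov's inequality, $\alpha\le Cr^d$ and $\beta\le C\varepsilon_n$ on a set $U'\subset U$ with $|U'|\ge|U|/2$. Let $G$ be the set of $z\in U'$ for which $B(z,r)$ contains no sample point. Then

$$\mathbb E|G|=\int_{U'}(1-\alpha)^n\ge e^{-o(s)}\ge n^{-o(1)}.$$

The events that two disjoint balls are empty are negatively correlated. Hence $\operatorname{Var}|G|\le Cr^d\,\mathbb E|G|=o((\mathbb E|G|)^2)$, and $|G|\ge\mathbb E|G|/2$ with probability tending to one.

Define the spike $u_U:=\psi*\mathbf 1_G/|G|\ge0$. We have $\|u_U\|_2^2\le1/|G|$ and

$$\mathbb E\,\frac1n\sum_i(\psi*\mathbf 1_G)(x_i)=\int_{U'}(1-\alpha)^{n-1}\beta\le C\varepsilon_n\mathbb E|G|.$$

Consequently

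$$\frac1n\sum_iu_U(x_i)=o_P(1),\qquad e^{-s}\|u_U\|_2^2=o_P(1).\tag{9}$$

Characters are linearly independent, so there are $|E|$ points $z_l$ such that the matrix $(e^{-i\langle j,z_l\rangle})_{j\in E,\,l}$ is invertible. Let $U_l$ be small fixed balls around these points. Since $\hat\psi(j)\to1$ for $j\in E$, the matrices $(\hat u_{U_l}(j))_{j\in E,\,l}$ have uniformly bounded inverses for large $n$.

Given a real trigonometric polynomial $g$, we thus find bounded coefficients $c_l$ such that $f:=g-\sum_lc_lu_{U_l}$ has no frequencies in $E$. They are real by uniqueness and the symmetry of $E$. Hence $f\in H$ and

$$\lambda_n\|f\|_H^2\le C\lambda_n+Ce^{-s}\sum_l\|u_{U_l}\|_2^2.$$

As $\varphi$ is Lipschitz, (9) yields $\mathcal V_T\le\mathcal R_{\varphi,P}(g)+o_P(1)$. Trigonometric polynomials are dense in $L_1(\mu)$, so Theorem III.1(a) applies. ■

For necessity we first control the high frequencies.

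**Lemma IV.4** *There is a constant $C_2$ with the following property. Let $W^d\ge C_2(1+\operatorname{df}(\lambda))$, and let $w$ be the part of $f\in H$ with frequencies $|j|>W$. For $R\ge1$, the function $w^*(x):=\sup_{|x'-x|\le R/W}|w(x')|$ satisfies*

$$\|w^*\|_2^2\le C_2R^d\,\lambda\|f\|_H^2\operatorname{df}(\lambda)/W^d.$$

**Proof:** For large $C_2$ the assumption implies $E\subset\{|j|\le W/4\}$. It also implies $a(W/2)\le\lambda$, since otherwise each $j\notin E$ with $|j|\le W/2$ would contribute at least $1/2$ to $\operatorname{df}(\lambda)$. Thus $\sum_{|j|>W/2}a_j\le2\lambda\operatorname{df}(\lambda)$.

For $l\ge0$ let $w_l$ collect the frequencies $2^lW<|j|\le2^{l+1}W$. The reproducing formula in the proof of Lemma IV.3 gives $w_l^2\le C\zeta_{2^{l+1}W}*w_l^2$. Taking local suprema and integrating, we get

$$\|w_l^*\|_2^2\le CR^d2^{ld}a(2^lW)\|w_l\|_H^2\le CR^dW^{-d}\|w_l\|_H^2\sum_{2^{l-1}W<|j|\le2^lW}a_j.$$

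The triangle and Cauchy–Schwarz inequalities finish the proof. ■

**Proof of Theorem III.3, necessity:** We apply Lemma IV.2 with the uniform distribution $\mu$ and $d\nu:=c\cos\langle j_0,x\rangle\,d\mu$ for some $j_0\in E$. Here $|\nu|\le2\mu$. Let $P$ be noisy with marginal $\mu$, and write $f:=f_T$.

*Step 1: one scale.* Fix a multiple $B$ of $A$ with $2\pi/B\le h_0$. For an integer $W$, tile the torus by $J:=(BW)^d$ equal cubic cells. A cell is *good* if each label occurs in it at least $n/(8J)$ times. For $N\le BW/A$ let $Q_N(x)$ be the cube of $(AN)^d$ cells whose lowest corner cell contains $x$. It is *deficient* if fewer than half of its cells are good.

In a deficient cube we can choose $m\ge(AN)^d/2$ cells, and a label for each, with total count below $mn/(8J)$. This count is binomial with mean at least $mn/(4J)$. Chernoff's inequality and a union bound give

$$\Pr(Q_N(x)\text{ is deficient})\le\big(3e^{-n/(64J)}\big)^{(AN)^d}.\tag{10}$$

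In a good cell, minimize $(-y_if(x_i))_+$ separately for each label, and let $b$ be the larger of the two minima. The cell contains a point with $f\ge-b$ and a point with $f\le b$. By continuity it contains a point with $|f|\le b$. Let $b_N(x)$ be the largest such $b$ over the good cells in $Q_N(x)$, or $0$ if there is none. For non-decreasing $\Psi$ with $\Psi(0)=0$,

$$\Psi(b_N(x))\le\frac{8J}n\sum_{x_i\in Q_N(x)}\Psi\big((-y_if(x_i))_+\big).\tag{11}$$

For each $i$, the set of $x$ with $x_i\in Q_N(x)$ has measure $(AN)^d/J$.

Apply Lemma IV.3 to $f-w$, with $w$ as in Lemma IV.4 and $R=CN$. If $Q_N(x)$ is not deficient, we obtain

$$|f(x)|\le\Lambda^Nb_N(x)+4^{-N}(\zeta_W*|f|)(x)+e_N(x),\tag{12}$$

where $e_N:=2\Lambda^Nw^*+\zeta_W*|w|$. Whenever $W^d\ge C_2(1+\operatorname{df}(\lambda))$, Lemma IV.4 shows

$$\|e_N\|_2^2\le C^N\frac{\lambda\operatorname{df}(\lambda)}{\lambda_nW^d}.\tag{13}$$

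*Step 2: part (b).* We may assume $p\le2$. Choose $W$ with $1+\operatorname{df}(\lambda_n)\ll W^d\ll n$. Since $\mathcal R_{\varphi,T}(f)\le\varphi(0)$, (11) and (13) give $\|\Lambda^Nb_N+e_N\|_p\le C^N$.

Let $N(x)$ be the least $N$ for which $Q_N(x)$ is not deficient. With probability tending to one it exists for all $x$, because $Q_{BW/A}(x)$ is the whole torus. By (10) we have $\mathbb E|\{N(x)=N\}|\le\varepsilon_n^{N-1}$ with $\varepsilon_n\to0$. For $1<q<p$, (12) and Hölder's inequality yield

$$\|f\|_q\le\tfrac14\|f\|_q+\sum_NC^N|\{N(x)=N\}|^{1/q-1/p}.$$

By Jensen's inequality the sum has bounded expectation. So $\|f\|_q$ is bounded in probability. Now (6) follows from $\int(|f|-t)_+\le t^{1-q}\|f\|_q^q$.

*Step 3: the scales for part (a).* Suppose that $\Gamma_n\le Cn$ along an infinite set $I$. For $1\le s\le\log n$, at most $2\Gamma_n/s$ eigenvalues exceed $e^{s/2}\lambda_n$. Hence

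$$1+\operatorname{df}(e^s\lambda_n)\le1+2\Gamma_n/s+2e^{-s/2}\operatorname{df}(\lambda_n)\le Cn/s.$$

Put $s_l:=2^{ld}$ and $W_l:=\lceil C_3n^{1/d}2^{-l}\rceil$ with a large constant $C_3$. We use Step 1 with $W=W_l$ for $l_0\le l\le l_1$, and mark the scale by a superscript. Here $l_0$ is a large constant, and $l_1$ is the largest index with $s_{l_1}\le\log n$. Applying (13) with $\lambda=e^{s_l}\lambda_n$ and with $\lambda=\lambda_n$, respectively, gives

$$\|e_N^{(l)}\|_2\le C^Ne^{s_l/2},\qquad\|e_N^{(l_0)}\|_2=o(1).\tag{14}$$

Let $\Delta_l$ be the set of $x$ for which $Q_N^{(l)}(x)$ is deficient. We have $n/J^{(l)}\ge cs_l$. By (10) we can therefore fix $N\ge2$, independently of $P$ and of all large $l_0$, such that

$$\Pr(x\in\Delta_l)\le e^{-3s_{l+1}}.$$

For $l=l_1$ this is at most $n^{-3}$. So $\Delta_{l_1}$ is empty with probability tending to one.

*Step 4: gluing the scales.* Put $r_l:=2^l/W_l$ and $\Omega_{l_1+1}:=\emptyset$. For $l=l_1,\dots,l_0+1$ let $\Omega_l$ be the $r_l$-neighbourhood of $\Delta_{l-1}\cup\Omega_{l+1}$. Let $\Omega_{l_0}:=X$. The sets $\Theta_l:=\Omega_l\setminus\Omega_{l+1}$ partition $X$. If $\Delta_{l_1}=\emptyset$, then $\Theta_l\cap\Delta_l=\emptyset$ for all $l$.

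For $l>l_0$, the set $\Omega_l$ is covered by the $2r_i$-neighbourhoods of $\Delta_{i-1}$, $i\ge l$. Since $\Delta_{i-1}$ is a union of cells, such a neighbourhood has measure at most $Cs_i|\Delta_{i-1}|$. Thus

$$\mathbb E|\Theta_l|\le Ce^{-2s_l},\qquad l>l_0.\tag{15}$$

By construction, if $z\in\Theta_m$ and $|l-m|\ge2$, then $\operatorname{dist}(z,\Theta_l)\ge r_{l-1}\ge2^{l-2}/W_l$. For large $l_0$ this has two consequences. First, a sample point belongs to $\bigcup_{x\in\Theta_l}Q_N^{(l)}(x)$ for at most three values of $l$. Second,

$$\sum_l\zeta_{W_l}*\mathbf 1_{\Theta_l}\le3+C\sum_{l\ge l_0}2^{-l}\le4.$$

Let $t:=2\Lambda^Nt_0$ and $F:=(|f|-t)_+$, and assume $\Delta_{l_1}=\emptyset$. On $\Theta_l$, (12) gives

$$F\le\Lambda^N(b_N^{(l)}-t_0)_++\tfrac1{16}\zeta_{W_l}*F+e_N^{(l)}.$$

We integrate over $\Theta_l$, use (11) and sum over $l$. The two consequences above yield

$$\int F\le24\Lambda^N(AN)^d\,\tau_T+\frac14\int F+\sum_l|\Theta_l|^{1/2}\|e_N^{(l)}\|_2.$$

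By (14) and (15), the last sum has expectation at most $o(1)+C\sum_{l>l_0}e^{-s_l/2}$. This is arbitrarily small for large $l_0$, while the factor in front of $\tau_T$ does not depend on $l_0$. Markov's inequality gives (6). ■

The upper ends of the windows in Examples I.1 and I.3 come from overfitting.

**Lemma IV.5** *Let $[0,1]^d\subset X$, let $I$ be infinite, $c\in(0,1]$ and $q:=\lfloor cn^{1/d}\rfloor$. Suppose that for every $\varrho>0$ and all large $n\in I$ the following holds. Whenever $Z\subset[0,1]$ has at most $q$ points, with mutual distances at least $\varrho/q$, every $z\in Z^d$ admits an $f_z\in H$ with*

$$f_z=\mathbf 1_{\{z\}}\ \text{on }Z^d,\qquad\lambda_n\|f_z\|_H^2\le n^{-3}.$$

*Then (1) is not universally consistent.*

**Proof:** We construct nested families of disjoint closed intervals, starting from $[0,1]$. Given a family, choose $n\in I$ very large. Place the same number of equally spaced interior points in each interval, so that their total number lies in $[q/2,q]$. The hypothesis applies to the resulting set $Z$.

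The next family consists of short intervals around the points of $Z$. Their products are $m$ cubes, where $1\le n/m\le C$. We make them so small that $f$ and $\varphi(\pm f)$ oscillate by at most $n^{-2}$ on each cube, for all $f\in2B_n$. Let $\mu$ give equal mass to the cubes of each stage, and let $P(1|x):=3/4$.

Fix $\varepsilon>0$ with $\varphi(2\varepsilon)<\varphi(\varepsilon)$. At the sample size $n$ of a stage, consider a cube with centre $z$ that contains exactly one sample point, labeled $-1$. If $f_T(z)\ge-\varepsilon$, then by convexity, passing from $f_T$ to $f_T-\varepsilon f_z$ changes the objective by at most

$$\frac{\varphi(2\varepsilon)-\varphi(\varepsilon)}n+O(n^{-3/2})<0.$$

This contradicts minimality, so $f_T<0$ on the whole cube. The expected mass of such cubes is $\frac n{4m}(1-\frac1m)^{n-1}$, which stays away from zero. So does the expected excess risk. ■

**Proof of Corollary III.4:** (a) There is a $\beta$ with $\sigma_m/\sigma_{m'}\le(2m'/m)^\beta$ for $m\le m'$. Let $m'$ be the first index with $\sigma_{m'}\le\lambda_n$. Then $\Gamma_n\le\beta m'\le\beta(2\operatorname{df}(\lambda_n)+1)=o(n)$.

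(b) By a diagonal argument there are $m_n=o(n)$ with $m_n\log\min\{n,\sigma_{m_n}/\sigma_{2m_n}\}\gg n$. Take $\lambda_n:=\sigma_{2m_n}$, so that $\Gamma_n\gg n$. Since eventually $\sigma_{2m}\le\sigma_m/4$, summing over dyadic blocks gives $\operatorname{df}(\lambda_n)\le6m_n$.

(c) Counting lattice points shows that $\operatorname{df}(\lambda_n)$ has order $\ell_n^{d/2}$ and that $\Gamma_n$ has order $\ell_n^{d/2}\min\{\ell_n,\log n\}$. It remains to exclude $\ell_n\ge c_0n^{2/d}$ along an infinite set. In Lemma IV.5 take

$$f_z(x):=\prod_{i=1}^d\Big(\cos(2q(x_i-z_i))\prod_{z'\in Z\setminus\{z_i\}}\frac{\sin(x_i-z')}{\sin(z_i-z')}\Big),$$

where $x_i,z_i$ denote coordinates. All frequencies satisfy $q<|j|_\infty<3q$. For large $q$ we thus have $f_z\in H$ and $\|f_z\|_H^2\le e^{9dq^2}(2q/\varrho)^{2dq}$. For small $c$ this is at most $e^{\ell_n/2}$, so the lemma applies. ■

**Proof of Theorem III.5:** Let $\Sigma$ be supported in $[-b,b]^d$ and dominate a multiple of Lebesgue measure on $\omega_0+[-a,a]^d$, where $0<a\le1$. Every $f\in H$ has spectrum in $[-b,b]^d$. Conversely, if $F\in L_2(\mathbb R^d)$ has spectrum in $[-a,a]^d$, then Plancherel's theorem gives

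$$\big\|\operatorname{Re}\big(e^{i\langle\omega_0,\cdot\rangle}F\big)\big\|_H\le C\|F\|_2.\tag{16}$$

*Step 1: sufficiency.* Apply (4) to the span of the representers of the first $m$ Taylor coefficients at $0$. For any marginal $\mu$ this gives

$$\operatorname{df}(\mu|_{[-M,M]},\lambda_n)\le m+e^{\ell_n}\big(K(bM)^m/m!\big)^2.$$

For $m=\lceil\varepsilon n\rceil$ the last term tends to $0$, since $\ell_n=o(n\log n)$. Thus every $\mu$ is tame.

Fix a compactly supported Lipschitz function $g$ and $\varepsilon>0$. For $\beta\ge1$ and large $R$, the function $u(x):=\sin(x/(\beta R))/\sin(1/\beta)$ maps $[-R,R]$ onto $[-1,1]$ with $u'\ge1/(2R)$. By Jackson's theorem there is a polynomial $q$ of degree at most $C_4R$ with

$$|q(u(x))-e^{-i\omega_0x}g(x)|\le\varepsilon,\qquad|x|\le R.$$

The constant $C_4$ does not depend on $\beta$ or $R$. Fix $\beta\ge2C_4/a$. Then $q\circ u$ has spectrum in $[-a/2,a/2]$. Since $|u|\le2\beta$, Chebyshev's growth bound gives $\|q\circ u\|_\infty\le e^{C_5R}$.

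Take $R:=\delta n$, where $2C_5\delta<\liminf\ell_n/n$, and put

$$G(x):=\operatorname{sinc}(x/n)\prod_{|x_i|>R}\cos\frac{\pi x}{2x_i}.$$

Then $|G|\le1=G(0)$ and $\|G\|_2^2\le\pi n$, and $G$ vanishes at all sample points outside $[-R,R]$. Its bandwidth, which also bounds $|G'|$, is at most

$$\frac1n+\frac{\pi}{2\delta n}\#\{i:|x_i|>\delta n\}.$$

This tends to $0$ almost surely. By (16), the function $f:=\operatorname{Re}(e^{i\omega_0x}\,q(u(x))\,G(x))$ eventually lies in $H$ and satisfies

$$\lambda_n\|f\|_H^2\le Cne^{2C_5\delta n-\ell_n}\to0,\qquad\max_i|f(x_i)-g(x_i)|\le2\varepsilon.$$

As $\varepsilon$ is arbitrary, $\limsup\mathcal V_T\le\mathcal R_{\varphi,P}(g)$ almost surely. The infimum over $g$ equals $\mathcal R_{\varphi,P}$, by clipping and bounded approximation in measure. Theorem III.1(a) gives strong consistency.

*Step 2: $\liminf\ell_n/n>0$ is necessary.* We work on the first coordinate axis, which we identify with $\mathbb R$. Suppose that $1\le\ell_{n_j}\le16^{-j}n_j$ for $j\ge1$. Put $R_j:=4^{-j}n_j$, so that $R_j\ge\sqrt{n_j}$. As in Ingham's construction [19], let

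$$\psi(x):=\prod_{j\ge1}\operatorname{sinc}(ex/R_j)^{\lceil\ell_{n_j}\rceil}.$$

This function has spectrum in $[-2,2]$ and decays faster than every power. Moreover, $|\psi|\le1=\psi(0)$, and $|\psi(x)|\le\lambda_{n_j}$ for $|x|\ge R_j$.

Fix $h<\min\{h_0,\pi\}/(b+4)$, with the constants of Lemma IV.3 for dimension one. Let $\nu:=c\sum_{i\in\mathbb Z}(-1)^i\psi(ih)^2\delta_{ih}$. For $f\in H$, the function $f\psi^2$ has spectrum in $(-\pi/h,\pi/h)$. By Poisson's summation formula, $\nu$ is therefore an annihilator.

Let $\mu_0$ be the probability measure with $\mu_0(\{ih\})$ proportional to $(1+i^2)^{-1}$. Let $\mu_j$ be uniform on $h\mathbb Z\cap[-2R_j,2R_j]$. The measure

$$\mu:=\frac13\Big(|\nu|+\mu_0+\sum_{j\ge1}2^{-j}\mu_j\Big)$$

is purely atomic and hence tame.

Let $P$ be noisy with marginal $\mu$, and put $n=n_j$ and $N:=\lceil\log n\rceil$. Each lattice point $x\in[-2R_j,2R_j]$ satisfies $n\mu(\{x\})\ge c2^j$. Consider $AN$ consecutive such points. The probability that more than half of them miss a label is at most $(3e^{-c2^j/8})^{AN}\le n^{-2}$ for large $j$. With probability tending to one, this happens for none of the $O(n)$ runs.

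At a point carrying both labels, (3) gives $|f_T|\le nt_0$. Apply Lemma IV.3 to $F:=f_T\psi$, with cells centred at the lattice points. We get $|F(x)|\le\Lambda^Nnt_0+\|F\|_\infty/4$ for $|x|\le R_j$. For $|x|\ge R_j$ we have $|F(x)|\le K\sqrt{\varphi(0)\lambda_n}$. Hence $\|F\|_\infty\le n^C$, and

$$\int_{|x|>n^{1/4}}|f_T|\,d|\nu|\le Cn^C\sum_{|ih|>n^{1/4}}|\psi(ih)|\to0.$$

Each lattice point with $|x|\le n^{1/4}$ satisfies $n\mu(\{x\})\ge c\sqrt n$. With probability tending to one, all these points therefore carry each label at least $n\mu(\{x\})/8\ge n|\nu|(\{x\})/24$ times. Then $\int_{|x|\le n^{1/4}}(|f_T|-t_0)_+d|\nu|\le24\tau_T$. This proves (6), and Lemma IV.2 applies.

*Step 3: $\ell_n=o(n^{1/d}\log n)$ is necessary.* Suppose that $\ell_n\ge c_0n^{1/d}\log n$ along an infinite set. In Lemma IV.5 take, with $\beta:=a/2$ and in coordinates,

$$f_z(x):=\cos\langle\omega_0,x-z\rangle\prod_{i=1}^d\Big(\operatorname{sinc}(\beta(x_i-z_i))\prod_{z'\in Z\setminus\{z_i\}}\frac{\sin(\beta(x_i-z')/q)}{\sin(\beta(z_i-z')/q)}\Big).$$

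By (16), for large $q$ we have $\|f_z\|_H^2\le C(2q^2/(\beta\varrho))^{2dq}\le e^{6dq\log q}$. For $c\le c_0/12$ this is at most $e^{\ell_n/2}$, so the lemma applies.

For $d\ge2$, the conditions of Steps 2 and 3 are incompatible. ■

## V Appendix: Quoted Inequalities

**(A1)** (Wongkew [20]) Let $Z$ be the part of the zero set of a nonzero real polynomial of degree at most $D$ on $\mathbb R^d$ that lies in a ball of radius $R$. The $r$-neighbourhood of $Z$ has volume at most $C_d\sum_{i=1}^d(Dr)^iR^{d-i}$.

**(A2)** (Brudnyi and Ganzburg [21]) Let $Q\subset\mathbb R^d$ be a convex body and let $Z\subset Q$ have positive volume. Every real polynomial $q$ of degree at most $N$ satisfies $\sup_Q|q|\le(4d|Q|/|Z|)^N\sup_Z|q|$.

We also use two classical facts in one variable. By Jackson's theorem, an $L$-Lipschitz function on $[-1,1]$ is within $CL/m$ of a polynomial $q$ of degree at most $m$. By Chebyshev's bound, every such polynomial satisfies $|q(u)|\le(2|u|)^m\sup_{[-1,1]}|q|$ for real $|u|\ge1$.

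The concentration inequalities, symmetrization, contraction, and the bound $C\sqrt{v/n}$ for Rademacher averages over a class of VC-dimension $v$ can be found in [22].
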